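\documentclass[acmsmall, screen, nonacm]{acmart}

\newcommand{\bs}{\boldsymbol}
\newcommand{\N}{\mathbb{N}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}

\title[When Do Spectra Decide Schedulability?]{When Do Spectra Decide Schedulability? Worst-Case Services in Feed-Forward Networks with Slot-Dependent Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu and Andersland showed that one slot-timed server can guarantee worst-case services to flows of unit-sized tasks exactly when the services' spectra fit within its capacity. We ask in which networks spectra still decide schedulability when the guarantees are end-to-end. We give a complete answer for feed-forward networks with fixed routes, unlimited buffers, same-slot forwarding, and known, slot-dependent capacities. Spectra decide schedulability, for all capacities and services, if and only if the routes avoid four patterns. The same networks are exactly those in which an explicit cut condition is always sufficient, and exactly those in which a causal scheduler can always guarantee what a clairvoyant one can. When every route is used by at least two flows, the characterization also holds for constant capacities.

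These networks include sink trees, distribution trees, and tandems with one through flow and one-hop cross flows. For every network in the class, we construct a causal scheduler that guarantees each system satisfying the cut condition. For service curves and constant capacities, a distribution tree admits the same curves as the sink tree obtained by reversing it. For min-plus services in distribution trees, we also identify all feasible schedules, server by server.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

The spectrum of a worst-case service records, for each interval of slots, the capacity that the service may claim during that interval. At one server, services can be guaranteed if and only if their spectra add up to no more than the server has \cite{XA26}. If the flows instead cross a network, and the guarantees are end-to-end, do the spectra still tell us what can be guaranteed? Two servers are enough to show that something new is needed.

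\begin{example}\label{Ex:opening}
Server~$1$ serves two tasks per slot and feeds server~$2$, which serves one. Flow~$1$ visits only server~$1$. Flow~$2$ visits both, and a task may pass both in one slot. In slot~$0$, flow~$1$ brings two tasks that must leave before slot~$2$, and flow~$2$ brings one that must leave before slot~$4$. Under contract~I, flow~$2$ may bring three more tasks in slot~$1$, also to leave before slot~$4$. Server~$1$ must then forward flow~$2$'s task in slot~$0$, ahead of a task with an earlier deadline. Under contract~II, flow~$1$ may instead bring two more tasks in slot~$1$, also to leave before slot~$2$. Server~$1$ must then devote slot~$0$ to flow~$1$. Either contract can be honored. The two together cannot, although each server, taken alone, has enough capacity for both.
\end{example}

So testing servers separately is not enough, and earliest-deadline-first (EDF) scheduling is no longer optimal. Nor is any rule that looks only at the tasks present and their deadlines, because in slot~$0$ the contracts look alike. Their spectra do distinguish them. We determine the networks in which spectra always carry enough information. Throughout, networks are feed-forward, routes are fixed, buffers are unlimited, and a task may pass several servers in one slot. We make four contributions.

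\begin{itemize}
\item {\bf Characterizing Spectral Networks:} When capacities may depend on the slot, spectra decide schedulability if and only if the routes contain no \emph{detour}, \emph{crossing}, \emph{ladder}, or \emph{ring}. Exactly then, too, foreseeing arrivals never helps (Theorem~\ref{T:main}). The same is true for constant capacities if every route is used by at least two flows (Theorem~\ref{T:constant}).

\item {\bf Finding the Schedulability Condition:} In networks without these patterns, a cut condition on the spectra is necessary and sufficient. In \emph{nested} networks, which include sink and distribution trees, it reduces to a short recursion (Theorem~\ref{T:nested}).

\item {\bf Constructing the Scheduler:} In nested networks, we pull each flow's state back through the downstream servers and apply a max-slack rule to the result (Theorem~\ref{T:slack}). Every other network without the four patterns decomposes into nested ones (Theorem~\ref{T:structure}).

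\item {\bf Recovering Scheduling Flexibility:} For min-plus services in distribution trees, each server's feasible schedules are determined by a supermodular baseline function that does not depend on the choices made downstream (Theorem~\ref{T:polytope}).
\end{itemize}

\subsection{From One Server to Many}

Exact admission conditions for one link are classical \cite{LWF96, GGP97}, as is the use of EDF to guarantee service curves \cite{SCP99}. Worst-case services, spectra, min-plus services, max-slack schedules, and baseline functions are all due to Xu and Andersland \cite{XA21, XA26}, whose schedulability results concern one server.

In networks, the standard approach is to divide each guarantee among the hops and test the hops separately \cite{ZS94, GGPS96}, and a composition rule that supports this approach is given in \cite{XA26}. The resulting conditions are sufficient. Other work meets end-to-end delay requirements approximately \cite{AZ99}, seeks to maximize the traffic delivered on time \cite{ARSU98, TG23}, or computes exact worst-case delays when the multiplexing is arbitrary \cite{BJT10}. We ask instead for the exact set of guarantees that the best scheduler can provide. The closest result that we know is the optimality of deadline-ordered scheduling for packets traveling to the root of a tree \cite{BTE97}. Example~\ref{Ex:opening} shows that this optimality is lost when the tree is reversed. To our knowledge, neither an exact condition for distribution trees nor a characterization of the networks that admit a spectral condition was known.

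\subsection{Three Reductions and a Split}

Our sufficiency proof shrinks a network by merging flows that have the same route, and by trimming a private first or last server from a route. Trimming a last server resembles the backward modification of deadlines in offline scheduling \cite{GJ77}. The difference is that the tasks responsible for a modification may never arrive, so local deadlines must be recomputed from the state in every slot. Networks that cannot be shrunk in this way are split at a single flow, using the leftover and concatenation ideas of network calculus \cite{Chang00, LT01}. The combinatorial side is related to $\gamma$-acyclic hypergraphs \cite{Fagin83}, which are those without our ladders and rings when server order is ignored. Scheduling requires detours and crossings to be excluded as well.

Section~\ref{S:model} fixes the model, and Section~\ref{S:spectral} states the characterization. Sections~\ref{S:nested} and \ref{S:split} supply its sufficiency, and Section~\ref{S:dilemma}, its necessity. Section~\ref{S:trees} treats flexibility and returns to Example~\ref{Ex:opening}. The proofs are collected, section by section, in the appendices.

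\section{The Network Model}\label{S:model}

A {\it\textbf{network}} consists of a finite set of flows, $\Omega$, a finite ordered set of servers, $E$, and, for each $e\in E$, the non-empty set $\Omega^e\subseteq\Omega$ of flows that $e$ carries. A flow's {\it\textbf{route}}, which is non-empty, lists the servers that carry it in increasing order. Slots are numbered by $\N=\{0,1,2,\ldots\}$. Server~$e$ can serve $c^e(t)\in\N$ tasks in slot~$t$. These capacities are known in advance, and we write $c^e_{ij}:=\sum_{i\le t<j}c^e(t)$.

A cumulative vector is a non-decreasing sequence $\bs{x}=[x_j]_{j\in\N}$ in $\N$ with $x_0=0$, where $x_j$ counts events before slot~$j$. Flow~$\omega$'s arrivals are counted by $\bs{q}^\omega$. Its input to and output from server~$e$ are counted by $\bs{a}^{\omega,e}$ and $\bs{d}^{\omega,e}$. The input to its first server is $\bs{q}^\omega$, the input to each later server is the output of the preceding one, and the output of its last server is denoted by $\bs{d}^\omega$. Within a flow, tasks are served in order of arrival. A schedule is {\it\textbf{valid}} if, for all servers, flows, and slots,
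\begin{equation}\label{E:valid}
\bs{d}^{\omega,e}\le\bs{a}^{\omega,e}
\qquad\text{and}\qquad
\sum_{\omega\in\Omega^e}(d^{\omega,e}_{t+1}-d^{\omega,e}_t)\le c^e(t).
\end{equation}
As in the composition model of \cite{XA26}, this lets a task pass several servers in one slot. We write $a^e_t$ and $d^e_t$ for the ensembles $[a^{\omega,e}_t]_{\omega\in\Omega^e}$ and $[d^{\omega,e}_t]_{\omega\in\Omega^e}$.

A {\it\textbf{worst-case service}} is a map $\bs\psi$ between cumulative vectors such that $\bs\psi(\bs{q})\le\bs{q}$, and a {\it\textbf{system}} assigns one to each flow.\footnote{In \cite{XA26}, a flow may start with $b$ queued tasks, which are counted as arrivals in slot~$0$, and $\bs\psi$ is defined only when $q_1\ge b$. Extending such a map by zero changes neither its spectrum nor schedulability. So initial backlogs at first servers are covered. All other buffers start empty.} A scheduler guarantees the system if, for all arrivals, it produces a valid schedule with $\bs{d}^\omega\ge\bs\psi^\omega(\bs{q}^\omega)$ for all $\omega$. A {\it\textbf{clairvoyant}} scheduler knows all arrivals in advance. A {\it\textbf{causal}} scheduler's decisions in slot~$t$ depend only on the arrivals to the network in slots $0,\ldots,t$. A system is {\it\textbf{schedulable}} if a causal scheduler guarantees it.

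The {\it\textbf{spectrum}} of $\bs\psi$ is the matrix with entries
\[
\lambda_{ij}:=\sup_{\bs{q}}\,(\psi_j(\bs{q})-q_i)^+ .
\]
A {\it\textbf{spectral matrix}} $S=[s_{ij}]$ has entries in $\N$, non-decreasing rows, non-increasing columns, and $s_{ij}=0$ for $i\ge j$. It identifies the {\it\textbf{min-plus service}}
\begin{equation}\label{E:minplus}
\psi^S_j(\bs{q}):=\min_{i\le j}\,(q_i+s_{ij}).
\end{equation}
We use two facts from \cite[Sections 3.3 and 7.1]{XA26}. First, the spectrum of $\bs\psi^S$ is $S$. Second, if the spectrum $\Lambda$ of $\bs\psi$ is finite, then $\Lambda$ is a spectral matrix and $\bs\psi\le\bs\psi^\Lambda$.

\section{Spectral Networks}\label{S:spectral}

This section gives a condition on the spectra that is necessary in every network, and then identifies the networks in which it is sufficient.

\subsection{The Cut Condition}

Imagine closing each server for a while. Tasks that could then no longer leave on time must use some of the capacity that was closed off.

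\begin{definition}\label{D:cut}
A \textbf{cut} assigns an interval $[k^e,l^e)$ to each server and a window $[i^\omega,j^\omega)$ to each flow, any of which may be empty, so that no flow has a passage. Here a \textbf{passage} for $\omega$ is a non-decreasing sequence of slots in $[i^\omega,j^\omega)$, one for each server on its route, in which the slot for each server $e$ lies outside $[k^e,l^e)$. A system satisfies the \textbf{cut condition} if, for every cut,
\begin{equation}\label{E:cut}
\sum_{\omega\in\Omega}\lambda^\omega_{i^\omega j^\omega}\le\sum_{e\in E}c^e_{k^el^e}.
\end{equation}
\end{definition}

For one server, this is the schedulability condition of \cite{XA26}. In general, it forces the spectra to be finite, since any one window can be cut at its flow's first server.

\begin{theorem}\label{T:necessary}
In any network, a system that a clairvoyant scheduler guarantees satisfies the cut condition.
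\end{theorem}

\subsection{Four Obstructions}

A network {\it\textbf{contains}} another if the second can be obtained by deleting some flows, and deleting some servers from all routes, keeping the order of the rest.

\begin{definition}\label{D:obstruction}
An \textbf{obstruction} is one of the following networks, each listed by its flows' routes:
\begin{itemize}
\item the \textbf{detour}, $(1,2,3)$ and $(1,3)$;
\item the \textbf{crossing}, $(1)$, $(1,2)$, $(1,2)$, and $(2)$;
\item the \textbf{ladder}, $(1,2)$, $(1,2,3)$, and $(2,3)$;
\item a \textbf{ring}, which has $k\ge3$ servers $e_0,\ldots,e_{k-1}$, ordered in any way, and $k$ flows, of which the $r$th visits exactly $e_{r-1}$ and $e_r$, where $e_k:=e_0$.
\end{itemize}
\end{definition}

A ring is still feed-forward. It is a cycle only when directions are ignored. Our main result is that these patterns account for every failure of the spectrum.

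\begin{theorem}\label{T:main}
For any network, the following are equivalent, where \textup{(a)--(c)} are asserted for all slot-dependent capacities.
\begin{itemize}
\item[\textup{(a)}] A system is schedulable if and only if it satisfies the cut condition.
\item[\textup{(b)}] Two systems with the same spectra are both schedulable or both unschedulable.
\item[\textup{(c)}] Every system that a clairvoyant scheduler guarantees is schedulable.
\item[\textup{(d)}] The network contains no obstruction.
\end{itemize}
\end{theorem}

We call such networks {\it\textbf{spectral}}. Because of (b), no other condition on the spectra, however intricate, is exact for all capacities in any further network.

The basic spectral networks are the following. A network is {\it\textbf{nested}} if some server carries all flows, any two of the sets $\Omega^e$ are disjoint or ordered by inclusion, and it contains no detour. For instance, let the servers form a rooted tree. In a {\it\textbf{sink tree}}, flows enter anywhere and travel to the root. In a {\it\textbf{distribution tree}}, they enter at the root, travel away from it, and leave anywhere. Both are nested. So is a hierarchy in which each group of flows passes its own ingress server before, and its own egress server after, the servers of its parent group.

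For constant capacities, we have the following. Two servers are adjacent if they share a flow, and connectedness refers to this relation.

\begin{theorem}\label{T:constant}
Suppose that each flow has the same route as at least one other flow. Then Theorem~\ref{T:main} also holds when \textup{(a)--(c)} are asserted only for constant capacities, and \textup{(d)} holds if and only if every connected component is nested.
\end{theorem}

One case is left open. With constant capacities and routes used by only one flow, (d) still implies (a)--(c), and a detour or a crossing still refutes them. But our counterexamples for ladders and rings use slots of zero capacity, so we do not claim that (d) is necessary in that case.

\section{Nested Networks}\label{S:nested}

We now reduce a nested network to one server. The reduction yields first a test and then a scheduler.

\subsection{Bundles and the Test}\label{SS:test}

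A {\it\textbf{bundle}} $B$ is a set of flows, together with a route that is a contiguous part of each member's route, and numbers $s^B_{ij}\in\N\cup\{\infty\}$ for $i\le j$. Initially, each flow is a bundle, with its own route and spectrum. Three operations replace bundles by new ones.

A {\it\textbf{merge}} unites two bundles $B_1$ and $B_2$ that have the same route. A {\it\textbf{head trim}} removes the first server $e$ of a bundle $B$, and a {\it\textbf{tail trim}} removes its last server $e$. A trim is allowed if $B$'s route has at least two servers and no other bundle visits $e$. The new bundle, $B'$, has, respectively,
\begin{equation}\label{E:ops}
s^{B'}_{ij}=s^{B_1}_{ij}+s^{B_2}_{ij},\qquad
s^{B'}_{kj}=\max_{i\le k}\,(s^B_{ij}-c^e_{ik}),\qquad
s^{B'}_{ik}=\sup_{j\ge k}\,(s^B_{ij}-c^e_{kj}).
\end{equation}
A head trim accounts for the tasks that $e$ may not have released by slot~$k$. A tail trim accounts for those that must reach $e$ before slot~$k$.

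\begin{theorem}\label{T:reduce}
Merges and trims reduce every nested network to one bundle whose route is one server.
\end{theorem}

Fix such a reduction, ending with bundle $B^*$ and server $e^*$. Let $B(e)$ be the bundle from which $e$ is trimmed, and let $B(e^*):=B^*$. The flows in $B(e)$ are exactly those in $\Omega^e$.

\begin{theorem}\label{T:nested}
In a nested network, with any capacities, schedulability and the cut condition are both equivalent to
\begin{equation}\label{E:test}
s^{B^*}_{ij}\le c^{e^*}_{ij}\qquad\forall\, i\le j.
\end{equation}
\end{theorem}

The diagonal cases of (\ref{E:test}) matter, because they test the servers that have been trimmed away.

\subsubsection*{\textup{[}Service Curves\textup{]}}
A service curve $\bs{v}$ is the min-plus service with $s_{ij}=v_{(j-i)^+}$. When the capacities are constant, the two trims collapse into one operation, a min-plus deconvolution.

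\begin{theorem}\label{T:curves}
Let a nested network have constant capacities $c^e$, and let each flow request a service curve. Give each bundle a curve by adding curves at merges and, at either kind of trim, setting
\[
v^{B'}_l:=\sup_{r\in\N}\,(v^B_{l+r}-rc^e).
\]
The system is schedulable if and only if $v^{B^*}_l\le lc^{e^*}$ for all $l\in\N$. In particular, reversing all routes does not change which service curves can be guaranteed.
\end{theorem}

\subsection{The Scheduler}\label{SS:scheduler}

Suppose that (\ref{E:test}) holds. Each operation in (\ref{E:ops}) dominates its operands, so all $s^B_{ij}$ are finite. It suffices to guarantee each flow the min-plus service identified by its spectrum, $S^\omega$. For $j\ge t$, let
\[
u^\omega_{t,j}:=\min_{i\le t}\,(q^\omega_i+s^\omega_{ij}).
\]
Given the arrivals before slot~$t$, this is the most that (\ref{E:minplus}) can require by slot~$j$. It is non-decreasing in $j$ and non-increasing in $t$.

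Let $y=[y^\omega]_{\omega\in B}$ be counters in $\N$, recording how many tasks have passed some point on $B$'s route. We define $B$'s {\it\textbf{demand}}, $F^B_{t,j}(y)$ for $j\ge t$, along the reduction. For a single flow, and for a tail trim of $e$, respectively,
\begin{equation}\label{E:demand}
F^\omega_{t,j}(y):=(u^\omega_{t,j}-y^\omega)^+,
\qquad
F^{B'}_{t,k}(y):=\sup_{j\ge k}\,(F^B_{t,j}(y)-c^e_{kj}).
\end{equation}
At a merge the demands are added, and at a head trim the demand is unchanged. By induction, demands are non-negative, non-increasing in $t$ and in $y$, and satisfy
\begin{equation}\label{E:initial}
F^B_{0,j}(0)=s^B_{0j}.
\end{equation}
So they are finite. The next theorem shows that a bundle, however it was built, responds to service as one flow does.

\begin{theorem}\label{T:slack}
Suppose that (\ref{E:test}) holds. Fix a bundle $B$, a slot $t$, counters $y\le y'$, and $\mu\in\N$. Then:
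\begin{itemize}
\item[\textup{(a)}] $p_j:=F^B_{t,j}(y)-F^B_{t,j}(y')$ is non-negative and non-decreasing in $j\ge t$;
\item[\textup{(b)}] there are counters $y''$, with $y\le y''\le y'$ and $\sum_\omega(y''-y)^\omega\le\mu$, such that
\begin{equation}\label{E:slack}
F^B_{t,j}(y'')=\max\{F^B_{t,j}(y)-\mu,\;F^B_{t,j}(y')\}\qquad\forall\, j\ge t.
\end{equation}
\end{itemize}
\end{theorem}

Think of $y'-y$ as a server's queue. Then $p_j$ counts the queued tasks whose local deadline is at most $j$, and (b) lowers the demand as far as possible for all $j$ at once. Without tail trims, this is the max-slack rule of \cite{XA26}. What is new is that the rule survives tail trims.

In slot~$t$, our scheduler observes the arrivals, which determine the demands $F_{t+1}$, and visits the servers in increasing order. At server~$e$, it applies (b) to $F^{B(e)}_{t+1}$ with
\begin{equation}\label{E:rule}
y=d^e_t,\qquad y'=a^e_{t+1},\qquad \mu=c^e(t),
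\end{equation}
and sets $d^e_{t+1}:=y''$. This scheduler is causal and its schedules are valid. Appendix~\ref{A:nested} shows that it guarantees the system.

\section{Splitting Networks}\label{S:split}

Not every connected spectral network is nested. A tandem with one through flow and a one-hop flow at each server is an example. A network {\it\textbf{splits at flow $z$}} if its servers can be partitioned into $E'$ and $E''$ so that every other flow stays within one part, while $z$'s route is a non-empty route in $E'$ followed by a non-empty route in $E''$. Each part is then a network, in which $z$ keeps the corresponding portion of its route.

\begin{theorem}\label{T:structure}
A connected network that contains no obstruction is nested or splits at some flow.
\end{theorem}

At a split, one guarantee must be divided between two parts. This can be done without loss.

\begin{theorem}\label{T:split}
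Suppose that a network splits at $z$ and that a system satisfies the cut condition. Then there are spectral matrices $L'$ and $L''$ such that
\begin{equation}\label{E:split}
\lambda^z_{ij}\le l'_{ik}+l''_{kj}\qquad\forall\, i\le k\le j,
\end{equation}
and the parts $E'$ and $E''$ satisfy their own cut conditions when $z$ is given spectra $L'$ and $L''$, respectively.
\end{theorem}

\section{Dilemmas}\label{S:dilemma}

To show that the obstructions are real, we make a scheduler choose before it can know which choice is right.

A {\it\textbf{list}} is a finite sequence of non-empty windows $[r,f)$ in which both endpoints are non-decreasing. Each window stands for a task that arrives in slot~$r$ and must leave the network before slot~$f$.

\begin{definition}\label{D:dilemma}
A \textbf{dilemma} consists of capacities that are positive in slot~$0$, two lists $X$ and $Y$ for one flow $z$, and one list for every other flow, such that:
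\begin{itemize}
\item[\textup{(a)}] $X$ and $Y$ have different arrival vectors, but equally many arrivals in slot~$0$;
\item[\textup{(b)}] under each of $X$ and $Y$, some valid schedule meets all windows; and
\item[\textup{(c)}] no such schedule for $X$ agrees in slot~$0$ with such a schedule for $Y$.
\end{itemize}
\end{definition}

\begin{theorem}\label{T:dilemma}
A network that contains an obstruction has a dilemma. If it contains a detour or a crossing, the capacities can be taken to be constant.
\end{theorem}

A dilemma disappears if $z$ announces its list one slot early. The spectrum cannot tell whether this announcement is always made or only sometimes, which gives the next theorem.

\begin{theorem}\label{T:twins}
If a network has a dilemma, then for some capacities there are two systems with the same spectra, both guaranteed by clairvoyant schedulers, of which exactly one is schedulable. These capacities are constant if the dilemma's are.
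\end{theorem}

\section{Distribution Trees}\label{S:trees}

Rule (\ref{E:rule}) selects one schedule. For min-plus services in distribution trees, we can describe all of the alternatives.

\subsection{The Feasible Polytopes}

Reduce the tree from the leaves toward the root. That is, once $e$'s children have been trimmed, merge the bundles that end at $e$ into $B(e)$ and, unless $e$ is the root, tail trim $e$. Abbreviate $F^{B(e)}$ to $F^e$. We call server~$e$ {\it\textbf{safe at $t$}} if
\begin{equation}\label{E:safe}
F^e_{t,j}(d^e_t)\le c^e_{tj}\qquad\forall\, j\ge t.
\end{equation}
In slot~$t$, for $\Gamma\subseteq\Omega^e$, let $y_\Gamma$ equal $d^e_t$ on $\Gamma$ and $a^e_{t+1}$ elsewhere. Server~$e$'s {\it\textbf{baseline function}} is
\begin{equation}\label{E:beta}
\beta^e(\Gamma):=\sup_{j\ge t+1}\,\bigl(F^e_{t+1,j}(y_\Gamma)-c^e_{t+1,j}\bigr).
\end{equation}

\begin{theorem}\label{T:polytope}
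Consider a schedulable system of min-plus services in a distribution tree.
\begin{itemize}
\item[\textup{(a)}] A causal scheduler with valid schedules guarantees the system if and only if, for all arrivals, it keeps every server safe at every $t$.
\item[\textup{(b)}] Suppose that $e$ is safe at $t$ and that its parent, if it has one, is safe at $t+1$. A valid choice $x=d^e_{t+1}-d^e_t$ leaves $e$ safe at $t+1$ if and only if
\[
\sum_{\omega\in\Gamma}x^\omega\ge\beta^e(\Gamma)\qquad\forall\,\Gamma\subseteq\Omega^e .
\]
At least one such choice exists, $\beta^e(\emptyset)=0$, and $\beta^e$ is supermodular.
\end{itemize}
\end{theorem}

So the servers can choose in turn, starting from the root, each taking any integral point of a polytope of the kind found in \cite{XA26}. A server needs the capacities downstream of it, but it need not know what the downstream servers have done.

\subsection{Revisiting Example~\ref{Ex:opening}}

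\begin{example}
Model each contract by the min-plus services for which $s^\omega_{ij}$ is the number of flow~$\omega$'s tasks, optional ones included, whose windows lie in $[i,j)$. Trim server~$2$ and merge the flows. For $j=0,\ldots,4$, the entries $s^{B^*}_{0j}$ are
\[
0,1,4,5,6\ \text{ under I},\qquad 0,0,4,4,5\ \text{ under II},\qquad 0,1,6,7,8\ \text{ under both},
\]
and they are constant afterwards. The other rows pass the test in all three cases. Comparing with $c^1_{0j}=2j$, each contract is schedulable, while their combination fails at $j=2$. The violated cut closes server~$1$ during $[0,2)$ and server~$2$ during $[2,4)$, so that eight tasks need six units of capacity.

In slot~$0$, (\ref{E:beta}) gives $\beta^1(\{1\})=\beta^1(\{2\})=1$ under contract~I, and $\beta^1(\{1\})=2$ under contract~II. So server~$1$'s only feasible schedules are $[1,1]$ and $[2,0]$, respectively. The local deadline of flow~$2$'s first task is $1$ under contract~I and $4$ under contract~II, although its end-to-end deadline is $4$ under both.
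\end{example}

In deeper trees, scheduling by end-to-end deadlines can cost a factor equal to the depth. Let servers $1,\ldots,h$ have capacities $c^k=K^{h-k}$, and put $c^{h+1}:=0$. Let flow~$k$ visit servers $1,\ldots,k$ and bring, in slot~$0$, $T(c^k-c^{k+1})$ tasks that must leave before slot $T+k$. Constant rates meet all deadlines. Under EDF, however, flow~$k$ cannot reach server~$k$ before the slot in which flow $k-1$ finishes. So, even with all capacities multiplied by $\sigma$, flow~$h$ finishes no earlier than slot $h(T(1-1/K)/\sigma-1)$. For every $\sigma<h$, this is too late when $K$ and $T$ are large. Rule (\ref{E:rule}) needs no extra capacity.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{S:spectral}}\label{A:spectral}

Theorems~\ref{T:main} and \ref{T:constant} use the results of Sections~\ref{S:nested}--\ref{S:dilemma}. Of the results proved in this appendix, those sections use only Theorem~\ref{T:necessary}.

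\begin{proof}[Proof of Theorem~\ref{T:necessary}]
Fix a cut and any arrivals. Flow~$\omega$'s tasks with numbers in $(q^\omega_{i^\omega},\psi^\omega_{j^\omega}(\bs{q}^\omega)]$ arrive in slot $i^\omega$ or later and leave before slot $j^\omega$. The slots in which such a task is served do not form a passage, so some server~$e$ serves it during $[k^e,l^e)$. Hence
\[
\sum_\omega(\psi^\omega_{j^\omega}(\bs{q}^\omega)-q^\omega_{i^\omega})^+\le\sum_ec^e_{k^el^e}.
\]
The flows' arrivals can be chosen independently, so taking suprema gives (\ref{E:cut}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Clearly (a) implies (b), and by Theorem~\ref{T:necessary}, (a) implies (c). By Theorems~\ref{T:dilemma} and \ref{T:twins}, each of (b) and (c) implies (d). It remains to show that, under (d), the cut condition implies schedulability. We use induction on the number of servers.

A disconnected network can be scheduled component by component, since a cut of a component extends to the whole network by empty intervals and windows. A nested network is covered by Theorem~\ref{T:nested}. Otherwise, by Theorem~\ref{T:structure}, the network splits at some $z$. Both parts are smaller and contain no obstruction. By Theorem~\ref{T:split} and induction, they have causal schedulers that guarantee the other flows their services, and guarantee $z$ the services $\bs\psi^{L'}$ and $\bs\psi^{L''}$. In each slot, run the first scheduler and then the second, using $z$'s output $\bs{d}'$ from $E'$ as its input to $E''$. The combination is causal, and by (\ref{E:split}),
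\[
d^z_j\ge\min_{k\le j}(d'_k+l''_{kj})
\ge\min_{i\le k\le j}(q^z_i+l'_{ik}+l''_{kj})
\ge\min_{i\le j}(q^z_i+\lambda^z_{ij})\ge\psi^z_j(\bs{q}^z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:constant}]
Say that two servers \emph{overlap} if their flow sets meet but neither includes the other. Crossings, ladders, and rings all have overlapping servers. So (d) holds if every component is nested, and then (a)--(c) hold by Theorem~\ref{T:main}.

Suppose that some component is not nested. In a connected network without overlapping servers, the maximal flow sets are disjoint, so there is only one. Hence this component contains a detour or two overlapping servers. In the second case, the servers share a flow, and therefore also a second flow with the same route, so the network contains a crossing. Thus (d) fails, and by Theorems~\ref{T:dilemma} and \ref{T:twins}, (a)--(c) fail for some constant capacities.
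\end{proof}

\section{Proofs for Section~\ref{S:nested}}\label{A:nested}

\begin{proof}[Proof of Theorem~\ref{T:reduce}]
Regard the current bundles as flows. Each operation deletes a flow or a server and leaves the network nested. So it suffices to find an operation whenever the reduction is unfinished. A lone bundle with several servers can be trimmed. Suppose, then, that there are several bundles and that their routes are distinct.

Call a server shared if it carries at least two bundles, and private otherwise. A shared server exists because some server carries all bundles. Choose a shared server whose set of bundles is minimal, and two bundles $B_1$ and $B_2$ in that set. By nestedness and minimality, every shared server that carries one of them carries both. As their routes differ, one of them, say $B_1$, has a private server. If $B_1$ had shared servers both before and after it, $B_1$ and $B_2$ would form a detour. So $B_1$'s first or last server is private, and it can be trimmed.
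\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:nested}]
Schedulability implies the cut condition by Theorem~\ref{T:necessary}.

\emph{The cut condition implies (\ref{E:test}).} We claim the following for each bundle $B$, all $i\le j$, and each integer $m\le s^B_{ij}$. There are windows for $B$'s flows, and intervals for the servers trimmed in building $B$, such that the windows' total spectral value minus the intervals' total capacity is at least $m$, and every passage for a flow of $B$ visits all servers on $B$'s route during $[i,j)$.

For one flow, take the window $[i,j)$. At a merge, combine the choices for the two bundles, which involve disjoint flows and disjoint servers. For entry $(k,j)$ of a head trim, pick $i\le k$ with $m+c^e_{ik}\le s^B_{ij}$, take the corresponding choice for entry $(i,j)$, and give $e$ the interval $[i,k)$. A passage then visits $e$, and hence the rest of $B$'s route, during $[k,j)$. For entry $(i,k)$ of a tail trim, likewise pick $j\ge k$ and give $e$ the interval $[k,j)$. This proves the claim.

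Applying the claim to $B^*$ and giving $e^*$ the interval $[i,j)$ leaves no passage. So (\ref{E:cut}) gives $m\le c^{e^*}_{ij}$, and (\ref{E:test}) follows.

\emph{Condition (\ref{E:test}) implies schedulability.} Run the scheduler of Section~\ref{SS:scheduler}. It relies on Theorem~\ref{T:slack}, whose proof below does not use the present theorem. Since demands are non-increasing in $t$, (\ref{E:slack}) and (\ref{E:rule}) give, for $B=B(e)$ and $j\ge t+1$,
\begin{equation}\label{E:step}
F^B_{t+1,j}(d^e_{t+1})\le\max\{F^B_{t,j}(d^e_t)-c^e(t),\;F^B_{t+1,j}(a^e_{t+1})\}.
\end{equation}
Let $\In^B_t$ and $\Out^B_t$ count the tasks of $B$'s flows that have entered and left $B$'s route before slot~$t$. Extend the reduction by a final head trim of $e^*$. This produces a bundle $B^\circ$ with an empty route and $\In^{B^\circ}_t=\Out^{B^\circ}_t=d^{e^*}_t$. By (\ref{E:test}), $s^{B^\circ}_{tt}=0$ for all $t$.

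We first show, following the reduction forward, that every bundle satisfies
\begin{equation}\label{E:in}
F^B_{t,j}(\In^B_t)\le s^B_{tj}\qquad\forall\, t\le j.
\end{equation}
For one flow, this holds because $u_{t,j}\le q_t+s_{tj}$. Merges and tail trims leave the entry counters unchanged and apply the same monotone operation to both sides. At a head trim of $e$, we have $F^{B'}=F^B$, $\In^B=a^e$, and $\In^{B'}=d^e$, and we use induction on $t$. The case $t=0$ is (\ref{E:initial}). For the step, (\ref{E:step}), together with (\ref{E:in}) for $B$, gives
\[
F^{B'}_{t+1,j}(d^e_{t+1})\le\max\{s^{B'}_{tj}-c^e(t),\;s^B_{t+1,j}\}=s^{B'}_{t+1,j}.
\]

We next show, following the reduction backward, that every bundle satisfies
\begin{equation}\label{E:out}
F^B_{t,t}(\Out^B_t)=0\qquad\forall\, t.
\end{equation}
For $B^\circ$, this follows from (\ref{E:in}). It passes back through a merge because demands are non-negative, and through a head trim because neither the demand nor the exit counters change. Suppose that it holds for a bundle $B'$ obtained from $B$ by tail trimming $e$. As $\Out^{B'}=a^e$, (\ref{E:demand}) gives
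\[
F^B_{t,j}(a^e_t)\le c^e_{tj}\qquad\forall\, t\le j.
\]
We deduce that $F^B_{t,j}(d^e_t)\le c^e_{tj}$ for all $t\le j$. For $t=0$ this holds because $d^e_0=a^e_0$. If it holds for $t$, then both terms on the right of (\ref{E:step}) are at most $c^e_{t+1,j}$, so it holds for $t+1$. Since $\Out^B=d^e$, taking $j=t$ gives (\ref{E:out}) for $B$.

For a single flow, (\ref{E:out}) says that $d^\omega_t\ge u^\omega_{t,t}=\psi^{S^\omega}_t(\bs{q}^\omega)\ge\psi^\omega_t(\bs{q}^\omega)$. So the system is guaranteed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:curves}]
We claim that $s^B_{i,i+l}$ is non-decreasing in $i$ and tends to $v^B_l$. This is clear for one flow and is preserved by merges. For head and tail trims, respectively,
\[
s^{B'}_{i,i+l}=\max_{0\le r\le i}\,(s^B_{i-r,i+l}-rc^e)
\qquad\text{and}\qquad
s^{B'}_{i,i+l}=\sup_{r\in\N}\,(s^B_{i,i+l+r}-rc^e).
\]
In both, the $r$th term is eventually present, is non-decreasing in $i$, and tends to $v^B_{l+r}-rc^e$. This proves the claim. So (\ref{E:test}) is equivalent to $v^{B^*}_l\le lc^{e^*}$ for all $l$. Reversing the routes preserves nestedness and exchanges head and tail trims, which leaves this test unchanged.
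\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:slack}]
We prove (a) and (b) together by induction along the reduction, omitting the index $t$. The right side of (\ref{E:slack}) equals $F_j(y)-\min\{p_j,\mu\}$. Head trims change nothing.

\emph{One flow.} Here $p_j=\min\{(u_j-y)^+,y'-y\}$, which gives (a). For (b), take $y''=\min\{y+\mu,y'\}$.

\emph{A merge.} Here $p=p^1+p^2$, which gives (a). For (b), it suffices to find $\mu^1,\mu^2\in\N$ with $\mu^1+\mu^2\le\mu$ and
\begin{equation}\label{E:share}
\min\{p^1_j,\mu^1\}+\min\{p^2_j,\mu^2\}=\min\{p_j,\mu\}\qquad\forall\, j\ge t,
\end{equation}
and then to apply (b) to each constituent. If $p_j\le\mu$ for all $j$, take $\mu^r=\max_jp^r_j$. Otherwise, let $k$ be the first index with $p_k>\mu$, and put $p^r_{t-1}:=0$. Choose $\mu^r\in[p^r_{k-1},p^r_k]$ with $\mu^1+\mu^2=\mu$. Both sides of (\ref{E:share}) are then $p_j$ for $j<k$, and $\mu$ for $j\ge k$.

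\emph{A tail trim.} Write $(\Phi f)_k:=\sup_{j\ge k}(f_j-c^e_{kj})$. Since $\Phi$ commutes with maxima and with subtracting constants, the $y''$ that satisfies (\ref{E:slack}) for $B$ also does so for $B'$. For (a), let $f=F^B(y)$ and $g=F^B(y')$. Clearly $\Phi f\ge\Phi g$. Fix $k\ge t$, and let $\delta=(\Phi f)_{k+1}-(\Phi g)_{k+1}$. By induction, $f_j\ge g_j+(f_k-g_k)$ for all $j>k$, so $\delta\ge f_k-g_k$. Therefore
\[
(\Phi f)_k=\max\{f_k,(\Phi f)_{k+1}-c^e(k)\}
\le\max\{g_k,(\Phi g)_{k+1}-c^e(k)\}+\delta=(\Phi g)_k+\delta.
\]
So $\Phi f-\Phi g$ is non-decreasing.
\end{proof}

\section{Proofs for Section~\ref{S:split}}\label{A:split}

\begin{proof}[Proof of Theorem~\ref{T:structure}]
We begin with an observation:
\begin{itemize}
\item[($*$)] if $\Omega^e,\Omega^f\subseteq\Omega^g$, then $\Omega^e$ and $\Omega^f$ are disjoint or ordered by inclusion.
\end{itemize}
Otherwise, $e$, $f$, and $g$ are distinct, and there are three flows that visit, among these servers, exactly $\{e,g\}$, $\{e,f,g\}$, and $\{f,g\}$. If $g$ lies between $e$ and $f$, they form a ladder. If not, two of them form a detour.

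Call the distinct maximal sets among the $\Omega^e$ \emph{blocks}, and let $G$ be the bipartite graph that joins each block to its flows. It is connected because the network is. Two blocks cannot share two flows, since each also has a flow that the other lacks, and this would give a crossing. So a shortest cycle of $G$ would be chordless and of length at least six, and choosing one server for each of its blocks would give a ring. Hence $G$ is a tree.

If there is only one block, the network is nested by ($*$). Otherwise, some flow $z$ lies in two blocks. Call two servers \emph{linked} if they share a flow other than $z$, and partition the servers into the classes generated by this relation. Given a chain of at least two linked servers, enlarging each server's flow set to a block gives a walk in $G-z$. Distinct blocks that contain $z$ lie in distinct components of $G-z$. So any two distinct servers that carry $z$ and belong to one class have their flow sets inside one block. In particular, $z$ visits at least two classes.

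Let $E'$ be the class of $z$'s first server, and let $E''=E\setminus E'$. Every flow other than $z$ stays within one class. Suppose that $z$ visits $e<f<g$, with $e,g\in E'$ and $f\in E''$. Being distinct members of one class, $e$ and $g$ each carry a flow other than $z$, and their flow sets lie inside one block. Both sets contain $z$, so by ($*$), one includes the other. Thus $e$ and $g$ share a flow $b\ne z$. As $f\notin E'$, $b$ does not visit $f$, and $z$ and $b$ form a detour. So $z$ never returns to $E'$, and the network splits at $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:split}]
Among the cuts of the part $E'$ that give $z$ the window $[i,j)$, let $l'_{ij}$ be the least value of
\[
\sum_{e\in E'}c^e_{k^el^e}-\sum_{\omega\ne z}\lambda^\omega_{i^\omega j^\omega},
\]
where the second sum is over the flows of that part. Such cuts exist, as we may close $z$'s first server during $[i,j)$ and leave everything else empty. Each value is a non-negative integer, because emptying $z$'s window, and leaving everything in $E''$ empty, gives a cut of the whole network. The empty cut shows that $l'_{ij}=0$ for $i\ge j$. Shrinking $z$'s window preserves a cut, which gives the monotonicity of rows and columns. So $L'$ is a spectral matrix, and by its definition, $E'$ satisfies the cut condition when $z$ has spectrum $L'$. Define $L''$ in the same way.

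Given $i\le k\le j$, combine cuts that attain $l'_{ik}$ and $l''_{kj}$, and give $z$ the window $[i,j)$. If a passage for $z$ left $E'$ before slot~$k$, it would contain a passage of the first cut. Otherwise, it would contain a passage of the second. So the combination is a cut, and (\ref{E:cut}) for this cut is (\ref{E:split}).
\end{proof}

\section{Proofs for Section~\ref{S:dilemma}}\label{A:dilemma}

\begin{proof}[Proof of Theorem~\ref{T:dilemma}]
It suffices to treat the obstructions themselves. In a larger network, give the other flows empty lists, and give the other servers constant capacities exceeding the total number of tasks. Valid schedules of the obstruction extend by passing those servers immediately, and valid schedules of the network restrict to the obstruction.

Below, $m\times[r,f)$ denotes $m$ copies of a window, and \emph{sending} a task in a slot means serving it along its whole route in that slot. Condition (a) of Definition~\ref{D:dilemma} will be evident from the lists.

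\emph{The detour.} Take constant capacities $2,1,2$. Flow $b$ has route $(1,2,3)$ and list $2\times[0,4)$. Flow $z$ has route $(1,3)$, with
\[
X=2\times[0,2),\ 2\times[1,2)\qquad\text{and}\qquad Y=2\times[0,2),\ 4\times[2,4).
\]
Under $X$, send $z$'s tasks in slots $0,0,1,1$ and $b$'s in slots $2,3$. Under $Y$, send $z$'s in slots $0,1,2,2,3,3$ and $b$'s in slots $0,1$.

Under $X$, $z$ needs all of server~$1$ in slots $0$ and $1$. Under $Y$, $z$ needs all of server~$3$ in slots $2$ and $3$. So $b$'s tasks must pass server~$2$ in slots $0$ and $1$, and one of them needs server~$1$ in slot~$0$.

\emph{The crossing.} Take unit capacities. Flows $x$, $y$, and $b$ have routes $(1)$, $(2)$, and $(1,2)$, and one task each, with windows $[0,2)$, $[1,4)$, and $[0,4)$. Flow $z$ has route $(1,2)$, with $X=[1,2)$ and $Y=2\times[2,4)$. Under $X$, send $x,z,b,y$ in slots $0,1,2,3$. Under $Y$, send $b$ in slot~$0$, $x$ and $y$ in slot~$1$, and $z$'s tasks in slots $2$ and $3$.

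Under $X$, $z$ needs server~$1$ in slot~$1$, so $x$ needs it in slot~$0$. Under $Y$, $y$ and $z$ fill server~$2$ in slots $1,2,3$, so $b$ needs server~$1$ in slot~$0$.

\emph{The ladder and the three-server ring.} Take unit capacities, except that servers $1$ and $3$ have capacity zero in slot~$1$. Flow $x$ has route $(1,2)$ and list $[0,3)$. Flow $b$ has route $(1,2,3)$ in the ladder and $(1,3)$ in the ring, and list $[0,4)$. Flow $z$ has route $(2,3)$, with $X=[2,3)$ and $Y=2\times[1,4)$. Under $X$, send $x,z,b$ in slots $0,2,3$. Under $Y$, send $b$ in slot~$0$ and $x$ in slot~$2$, serve $z$'s first task at server~$2$ in slot~$1$ and at server~$3$ in slot~$2$, and send its second in slot~$3$.

Under $X$, $z$ needs server~$2$ in slot~$2$. So $x$ must pass server~$1$ before slot~$2$, and hence in slot~$0$. Under $Y$, $z$ needs server~$3$ in slots $2$ and $3$. So $b$ must pass server~$3$, and hence server~$1$, in slot~$0$.

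\emph{Rings with $k\ge4$.} Label the ring so that $e_0=e_k$ is its earliest server, and let $\omega_r$ be the flow that visits $e_{r-1}$ and $e_r$. For $2\le r\le k-1$, let $\epsilon_r=1$ if $e_{r-1}<e_r$, and $\epsilon_r=-1$ otherwise. Choose $m$ in this range with $\sum_{r\ne m}\epsilon_r\ne0$. This is possible because there are at least two signs: if they all agree, any $m$ will do, and if not, two choices of $m$ give different sums. Let $z=\omega_m$, and define slots by
\[
t_0=t_k=0,\qquad t_1=t_{k-1}=k,\qquad t_r-t_{r-1}=\epsilon_r\quad(2\le r\le k-1,\ r\ne m).
\]
Then $t_r\ge3$ for $0<r<k$, and $t_{m-1}-t_m=\sum_{r\ne m}\epsilon_r$. So $t_{r-1}\ne t_r$ for all $1\le r\le k$.

Take unit capacities, except that $e_0$ has capacity zero in slots $1,\ldots,k-1$. For $r\ne m$, give $\omega_r$ one task, with window $[\min\{t_{r-1},t_r\},\max\{t_{r-1},t_r\}+1)$. Let $X=[t_{m-1},t_{m-1}+1)$ and $Y=[t_m,t_m+1)$. Under $X$, send every $\omega_r$, including $z$, in slot $t_{r-1}$. Under $Y$, send every $\omega_r$ in slot $t_r$. In both schedules, the two flows at each server use different slots, and $e_0$ is used only in slots $0$ and $k$. So both are valid and meet all windows.

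For $r\ne m$, the smaller of $t_{r-1}$ and $t_r$ belongs to $\omega_r$'s first server, and within $\omega_r$'s window that server has capacity only in the first and last slots. So, in any schedule that meets its window, $\omega_r$ uses $e_{r-1}$ in slot $t_{r-1}$ or uses $e_r$ in slot $t_r$. Under $X$, $z$ occupies $e_{m-1}$ in slot $t_{m-1}$. Then $\omega_{m-1}$ occupies $e_{m-2}$ in slot $t_{m-2}$, and so on, until $\omega_1$ occupies $e_0$ in slot~$0$. Under $Y$, the same argument in the other direction shows that $\omega_k$ occupies $e_0$ in slot~$0$. These choices are incompatible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:twins}]
For a list $Z$, let $q^Z_j$ count its windows $[r,f)$ with $r<j$, and let $w^Z_j$ count those with $f\le j$. A finite set of lists with distinct arrival vectors defines a worst-case service that maps each $\bs{q}^Z$ to $\bs{w}^Z$, and every other vector to zero. Both counts refer to prefixes of $Z$, so $(w^Z_j-q^Z_i)^+$ is the number of $Z$'s windows inside $[i,j)$. The service's spectral value $\lambda_{ij}$ is the largest such number among its lists.

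Delay the whole dilemma by one slot, giving the new slot~$0$ the capacities of the old one. Let $Y^+$ be $Y$ preceded by the window $[0,1)$. Give each flow other than $z$ the service defined by its one list. In the first system, give $z$ the service defined by $\{X,Y^+\}$, and in the second, that defined by $\{X,Y,Y^+\}$. As $Y^+$ includes $Y$, the systems have the same spectra.

Fix schedules that meet all windows under $X$ and under $Y$. Extend the second to $Y^+$ by sending the extra task in slot~$0$. A scheduler \emph{follows} one of these schedules by serving, for each flow, server, and slot, the planned number of tasks, or as many as are present if there are fewer. Every flow whose arrivals match the plan then receives its planned departures, whatever the other flows do.

A clairvoyant scheduler guarantees either system by following the schedule that matches $z$'s arrivals, or any schedule if none does. A causal scheduler guarantees the first system by following the schedule for $Y^+$ if $z$ has an arrival in slot~$0$, and that for $X$ otherwise. In the second system, a causal scheduler sees the same arrivals under $X$ and $Y$ through slot~$1$, and so makes the same decisions. By Definition~\ref{D:dilemma}(c), it fails under one of them.
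\end{proof}

\section{A Proof for Section~\ref{S:trees}}\label{A:trees}

\begin{proof}[Proof of Theorem~\ref{T:polytope}]
Fix $e$ and a slot $\tau$. A \emph{labeling} assigns a slot $\theta^f\ge\tau$ to each server $f$ in the subtree rooted at $e$, and is non-decreasing along routes. Let $\theta^{f-}$ be the label of $f$'s parent, with $\theta^{e-}:=\tau$, and let $\theta^\omega$ be the label of $\omega$'s last server. Unrolling (\ref{E:demand}) gives
\begin{equation}\label{E:unroll}
\sup_{j\ge\tau}\bigl(F^e_{\tau,j}(y)-c^e_{\tau j}\bigr)=\sup_\theta H_\tau(y,\theta),
\qquad
H_\tau(y,\theta):=\sum_{\omega\in\Omega^e}(u^\omega_{\tau,\theta^\omega}-y^\omega)^+-\sum_fc^f_{\theta^{f-}\theta^f}.
\end{equation}

(a) Suppose that all servers are always safe, and let $e$ be $\omega$'s last server. Then (\ref{E:safe}) with $j=t$ gives $(u^\omega_{t,t}-d^\omega_t)^+\le F^e_{t,t}(d^e_t)\le0$. So $\omega$'s service is guaranteed.

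Conversely, suppose that some arrivals leave $e$ unsafe at $t$. By (\ref{E:unroll}), $H_t(d^e_t,\theta)>0$ for some $\theta$. Keep the arrivals before slot~$t$, which keeps the causal scheduler's decisions before slot~$t$. In slot~$t$, give each flow in $\Omega^e$ a burst so large that (\ref{E:minplus}) requires $u^\omega_{t,\theta^\omega}$ departures before slot $\theta^\omega$. Of these tasks, $(u^\omega_{t,\theta^\omega}-d^{\omega,e}_t)^+$ have not passed $e$ before slot~$t$. If such a task avoided the interval $[\theta^{f-},\theta^f)$ at every server $f$ from $e$ onward, then, by induction along its route, it would pass each $f$ in slot $\theta^f$ or later, and would leave too late. So each of these tasks needs a unit of capacity in one of the intervals. As $H_t(d^e_t,\theta)>0$, there is not enough.

(b) We first show that
\begin{equation}\label{E:fed}
F^e_{t+1,j}(a^e_{t+1})\le c^e_{t+1,j}\qquad\forall\, j\ge t+1.
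\end{equation}
For the root, this follows from (\ref{E:test}) and (\ref{E:in}), whose proof uses the scheduler only at head trims, of which the tree's reduction has none. For any other $e$, the parent's safety at $t+1$ makes the parent's demand vanish at $j=t+1$. One of that demand's non-negative summands is $\sup_{j\ge t+1}(F^e_{t+1,j}(a^e_{t+1})-c^e_{t+1,j})$, so (\ref{E:fed}) follows.

Hence $\beta^e(\emptyset)\le0$, and $j=t+1$ in (\ref{E:beta}) shows that $\beta^e\ge0$. By $e$'s safety at $t$ and the monotonicity of demands, $\beta^e\le c^e(t)$. By (\ref{E:step}), (\ref{E:safe}), and (\ref{E:fed}), rule (\ref{E:rule}) makes a valid choice that leaves $e$ safe at $t+1$.

For any valid $x$, we have
\[
F^e_{t+1,j}(d^e_t+x)=\max_{\Gamma\subseteq\Omega^e}\Bigl(F^e_{t+1,j}(y_\Gamma)-\sum_{\omega\in\Gamma}x^\omega\Bigr).
\]
Indeed, for one flow this is the identity $(u-y-x)^+=\max\{(u-y)^+-x,\,(u-y')^+\}$, which holds for $0\le x\le y'-y$, and the formula is preserved by merges and tail trims. So $e$ is safe at $t+1$ exactly when $\sum_{\omega\in\Gamma}x^\omega\ge\beta^e(\Gamma)$ for all $\Gamma$.

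For supermodularity, we use a standard lattice argument \cite{Topkis78}. Write $H(\Gamma,\theta):=H_{t+1}(y_\Gamma,\theta)$, so that $\beta^e(\Gamma)=\sup_\theta H(\Gamma,\theta)$. Then
\[
H(\Gamma,\theta)=H(\emptyset,\theta)+\sum_{\omega\in\Gamma}p^\omega_{\theta^\omega},
\qquad
p^\omega_j:=(u^\omega_{t+1,j}-d^{\omega,e}_t)^+-(u^\omega_{t+1,j}-a^{\omega,e}_{t+1})^+ .
\]
Each $p^\omega$ is non-decreasing by Theorem~\ref{T:slack}(a). Since $c^f_{ij}=c^f_{0j}-c^f_{0i}$ for $i\le j$, $H(\emptyset,\theta)$ is a sum of functions of single labels. Labelings are closed under the pointwise maximum $\vee$ and minimum $\wedge$. Comparing the terms flow by flow gives
\[
H(\Gamma,\theta)+H(\Gamma',\theta')\le H(\Gamma\cup\Gamma',\theta\vee\theta')+H(\Gamma\cap\Gamma',\theta\wedge\theta').
\]
Taking suprema, $\beta^e(\Gamma)+\beta^e(\Gamma')\le\beta^e(\Gamma\cup\Gamma')+\beta^e(\Gamma\cap\Gamma')$.
\end{proof}

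\end{document}
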